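# A necessary and sufficient condition for the existence of Nash equilibrium in distributionally robust chance-constrained games

Claude

*Autonomous unpublished manuscript*

**Abstract** We study an $n$-player finite strategic game in which each payoff vector is a nominal vector plus a random vector whose distribution lies in an uncertainty set. Each player maximizes the payoff level that satisfies his worst-case chance constraint. Singh, Jouini and Lisser proved that a mixed strategy Nash equilibrium exists for three moment-based uncertainty sets. We allow any uncertainty sets for which the payoffs are finite and continuous, and we determine exactly when an equilibrium exists for all nominal vectors. Call a player large if the dimension of his strategy simplex exceeds the total dimension of the other simplices. If no player is large, concavity of each payoff in the player's own strategy is necessary and sufficient. If there is a large player, it is necessary and sufficient that the payoffs agree with their concave envelopes on a critical set, which is determined by his low-dimensional best response sets. His payoff then need not even be quasi-concave. We derive exact thresholds on the confidence levels for distributions with rare losses, and for log-concave distributions with known mean and known positive definite covariance matrix.

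**Keywords** Distributionally robust chance-constrained games · Nash equilibrium · Concave envelope · Continuous selection

## 1 Introduction

The existence of an equilibrium in finite games with deterministic payoffs is due to von Neumann [15] in the two player zero sum case and to Nash [14] in general. When payoffs are random, a player may care about the level he reaches with a prescribed probability. This criterion leads to chance-constrained games, for which Singh, Jouini and Lisser [20] proved existence results under elliptically symmetric distributions. In [21] (see also [22]) they let the distribution vary in an uncertainty set. They obtained an equilibrium when the mean and covariance matrix are known, when these lie in polytopes, and when the mean is known and the covariance matrix is bounded above. Other work treats Wasserstein balls around elliptical distributions [24], uncertainty in the constraints [17], and coherent risk measures in place of quantiles [9, 11]. These results give sufficient conditions, and they rest on the convexity of each player's problem.

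In this paper we ask for which uncertainty sets the conclusion of [21] is true. As in [21], the conclusion is required whatever the nominal payoffs are. Assuming only that the payoffs are finite and continuous, we give a necessary and sufficient condition for all numbers of players and actions. If no player is large, concavity is necessary, and we compute exactly how far from equilibrium the players can be forced to stay when it fails (Theorem 1). If there is a large player, a strictly weaker condition is necessary and sufficient (Theorem 2). This gives equilibria in games whose best response sets are not convex, or even contractible, so that neither the argument of [21] nor Debreu's theorem [7] applies.

Some related ideas should be credited. Crawford [6] showed that equilibrium can fail for preferences that are not quasi-concave in the probabilities, and he restored it by convexification. Baye, Tian and Zhou [4] give conditions for existence in a single game in terms of an aggregate of all the payoffs. Games with prescribed equilibria were constructed by Bohnenblust, Karlin and Shapley [5] and by Kreps [10]; our Lemma 2 is Kreps' result, with a short proof. Lemma 3 adapts the selection technique of Michael [13] and Uspenskij [23]. The sufficiency of concavity is classical. To our knowledge, the converse and the regret formula in Theorem 1, and both directions of Theorem 2, are new.

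Section 2 describes the game. Section 3 proves the two characterizations and applies them to two families of uncertainty sets, one of which contains the three sets of [21]. Section 4 concludes.

## 2 The model

Let $I=\{1,\dots,n\}$, $n\ge2$, be the set of players. Player $i$ has a finite action set $A_i$ with $|A_i|\ge2$, and $X_i$ is his simplex of mixed strategies. Write $A=\prod_iA_i$, $X=\prod_iX_i$ and $X_{-i}=\prod_{j\ne i}X_j$. For $\tau\in X$, define $\eta^\tau\in\mathbb R^A$ by $\eta^\tau(a)=\prod_j\tau_j(a_j)$. A strategy or profile is completely mixed if all its coordinates are positive. The dimension of a set is that of its affine hull, and $\|\cdot\|$ is the Euclidean norm.

The payoff vector of player $i$ is $r_i=\mu_i+\xi_i$. The nominal vector $\mu_i\in\mathbb R^A$ is deterministic, and the distribution of $\xi_i$ belongs to a non-empty set $\mathcal D_i$. Fix confidence levels $\alpha_i\in(0,1)$ and put $\epsilon_i=1-\alpha_i$. Following [21], the payoff of player $i$ is

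$$u_i(\tau)=\sup\Big\{v\ \Big|\ \inf_{F\in\mathcal D_i}P_F(r_i^T\eta^\tau\ge v)\ge\alpha_i\Big\}=\mu_i^T\eta^\tau+\varphi_i(\tau),$$

where

$$\varphi_i(\tau)=\inf_{F\in\mathcal D_i}\max\{v\mid P_F(\xi_i^T\eta^\tau\ge v)\ge\alpha_i\}.$$

We omit $\alpha_i=0$, for which the payoff is identically $+\infty$. The sets $\mathcal D_i$ and the levels $\alpha_i$ are fixed, and $\Gamma(\mu)$ denotes the game with nominal vectors $\mu=(\mu_i)_{i\in I}$.

**Assumption 1** For each $i\in I$, $\varphi_i$ is finite and continuous on $X$.

This holds for the sets of [21] (see Section 3.4). It holds whenever the members of $\mathcal D_i$ are supported in a common ball, because $\varphi_i$ is then Lipschitz. It also holds if $\mathcal D_i$ is tight and, at every $\tau$, the value $\varphi_i(\tau)$ is continuous in the confidence level at $\alpha_i$. Indeed, given a small $\delta>0$, tightness yields $P_F(|\xi_i^T(\eta^{\tau'}-\eta^\tau)|>\delta)\le\delta$ for all $F$ when $\tau'$ is near $\tau$. Showing the level as a superscript, we get $\varphi_i^{\alpha_i+\delta}(\tau)-\delta\le\varphi_i^{\alpha_i}(\tau')\le\varphi_i^{\alpha_i-\delta}(\tau)+\delta$.

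**Definition 1 (Nash equilibrium)** The regret of $\tau\in X$ in $\Gamma(\mu)$ is

$$R_\mu(\tau)=\max_{i\in I}\Big[\max_{x\in X_i}u_i(x,\tau_{-i})-u_i(\tau)\Big].$$

The profile $\tau$ is a Nash equilibrium if $R_\mu(\tau)=0$.

Under Assumption 1, $\min_\tau R_\mu(\tau)$ is attained and is continuous in $\mu$. So the set of $\mu$ for which $\Gamma(\mu)$ has no equilibrium is open.

**Definition 2 (Large player)** Let $d_i=|A_i|-1$ and $d_{-i}=\sum_{j\ne i}d_j$. Player $i$ is large if $d_i>d_{-i}$.

At most one player is large. In a two player game, a player is large when he has more actions than his opponent.

## 3 Existence of Nash equilibrium

Let $\hat\varphi_i(\cdot,\tau_{-i})$ be the least concave function on $X_i$ that majorizes $\varphi_i(\cdot,\tau_{-i})$. Define the gaps

$$g_i=\hat\varphi_i-\varphi_i\ge0,\qquad g=\max_{i\in I}g_i.$$

They do not depend on $\mu$. Let $\hat\Gamma(\mu)$ be the game with payoffs $\hat u_i(\tau)=\mu_i^T\eta^\tau+\hat\varphi_i(\tau)$. We use the standard consequence of Kakutani's theorem that a game on $X$ with continuous payoffs and convex best response sets has an equilibrium.

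**Lemma 1** *Under Assumption 1, the following hold.*

1. *Each $\hat\varphi_i$ is continuous on $X$. Hence $\hat\Gamma(\mu)$ has an equilibrium for every $\mu$.*
2. *For $c\in\mathbb R^{A_i}$ and $y\in X_{-i}$, the functions $c^Tx+\varphi_i(x,y)$ and $c^Tx+\hat\varphi_i(x,y)$ have the same maximum over $X_i$. The maximizers of the second form the convex hull of the maximizers of the first.*
3. *We have $R_\mu\ge g$, with equality at the equilibria of $\hat\Gamma(\mu)$. Every equilibrium of $\Gamma(\mu)$ is an equilibrium of $\hat\Gamma(\mu)$ at which $g=0$.*

*Proof* By Carathéodory's theorem, $\hat\varphi_i(x,y)$ is the maximum of $\sum_k\lambda_k\varphi_i(x_k,y)$ over all representations of $x$ as a convex combination $\sum_k\lambda_kx_k$ of $d_i+2$ points of $X_i$. This gives part 2 and, by compactness, upper semicontinuity in $x$. A finite concave function on a polytope is lower semicontinuous [19, Theorem 10.2]. Moreover,

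$$|\hat\varphi_i(x,y)-\hat\varphi_i(x,y')|\le\max_{x'\in X_i}|\varphi_i(x',y)-\varphi_i(x',y')|.$$

Part 1 follows. By part 2,

$$\max_xu_i(x,\tau_{-i})-u_i(\tau)=\Big[\max_x\hat u_i(x,\tau_{-i})-\hat u_i(\tau)\Big]+g_i(\tau).$$

Both terms on the right are non-negative, which gives part 3. $\square$

The necessity proofs use a family of deterministic games. Let $H_i$ be the space of vectors in $\mathbb R^{A_i}$ whose coordinates sum to zero, and let $H=\prod_iH_i$. Call a linear map $B:H\to H$ *hollow* if, for each $i$, the component $(Bz)_i$ does not depend on $z_i$. Given a hollow map $B$ and a completely mixed profile $\bar\tau$, consider the payoffs

$$z_i^T(Bz)_i,\qquad z=\tau-\bar\tau. \tag{1}$$

They are affine in each $\tau_j$, so they equal $\nu_i^T\eta^\tau$ for some $\nu_i\in\mathbb R^A$. We call this finite game $\nu$.

If $\tau$ is an equilibrium of $\nu$, adding the players' optimality conditions gives $(z'-z)^TBz\le0$ for all $z'\in X-\bar\tau$. The set $X-\bar\tau$ contains a closed ball of $H$ with centre $0$ and some radius $\beta>0$. Maximizing over $z'$ in this ball gives

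$$\beta\|Bz\|\le z^TBz. \tag{2}$$

### 3.1 Games without a large player

**Lemma 2** *Suppose that no player is large. For every completely mixed $\bar\tau$ there is a hollow map $B$ such that $\bar\tau$ is the only equilibrium of the game (1).*

*Proof* Let $p=\sum_id_i$ and $k=\lfloor p/2\rfloor$, so that $d_i\le k$ for all $i$. List orthonormal bases of $H_1,\dots,H_n$ consecutively as $e_1,\dots,e_p$. Two basis vectors whose indices differ by at least $k$ belong to different players. The profile $\bar\tau$ is an equilibrium of (1) for any hollow $B$, so it suffices to choose $B$ such that (2) forces $z=0$.

If $p=2k$, put $Be_j=e_{j+k}$ and $Be_{j+k}=-e_j$ for $1\le j\le k$. This map is hollow, skew-symmetric and invertible, and (2) gives $z=0$.

Let $p=2k+1$. Let $C$ permute $e_1,e_{k+1},e_{2k+1}$ cyclically and annihilate the other basis vectors. Let $Q$ equal $C-C^T$ on these three vectors, and put $Qe_j=e_{j+k}$, $Qe_{j+k}=-e_j$ for $2\le j\le k$. Both maps are hollow. The map $Q$ is skew-symmetric, and its kernel is spanned by $w=e_1+e_{k+1}+e_{2k+1}$. Since $w^TCw=3$, compactness gives $\gamma>0$ such that

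$$z^TCz\le0\quad\Longrightarrow\quad\|Qz\|\ge\gamma\|z\|.$$

Take $B=Q-\delta C$ with $\delta>0$. Then (2) reads $\beta\|Bz\|\le-\delta z^TCz$. Hence $z^TCz\le0$, and

$$\gamma\|z\|\le\|Qz\|\le\|Bz\|+\delta\|z\|\le\delta\big(1+\operatorname{diam}(X)/\beta\big)\|z\|.$$

For small $\delta$ this forces $z=0$. $\square$

**Theorem 1** *Let Assumption 1 hold, and suppose that no player is large. Then*

$$\sup_\mu\ \min_{\tau\in X}R_\mu(\tau)=\max_{\tau\in X}g(\tau). \tag{3}$$

*In particular, $\Gamma(\mu)$ has a mixed strategy Nash equilibrium for every $\mu$ if and only if $\varphi_i(\cdot,\tau_{-i})$ is concave for all $i$ and all $\tau_{-i}$.*

*Proof* By Lemma 1, an equilibrium of $\hat\Gamma(\mu)$ has regret at most $\max g$ in $\Gamma(\mu)$.

For the reverse inequality, fix a completely mixed $\bar\tau$ and take the game $\nu$ of Lemma 2. For $k=1,2,\dots$, let $\tau^k$ minimize $R_{k\nu}$. The numbers $R_{k\nu}(\tau^k)$ and the functions $\varphi_i$ are bounded. So the regret of $\tau^k$ in the deterministic game $\nu$ is $O(1/k)$, and every limit point of $(\tau^k)$ is an equilibrium of $\nu$. Thus $\tau^k\to\bar\tau$, and Lemma 1 gives

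$$\liminf_kR_{k\nu}(\tau^k)\ge\lim_kg(\tau^k)=g(\bar\tau).$$

Completely mixed profiles are dense and $g$ is continuous, so (3) holds. The last statement is the case $\max g=0$. $\square$

### 3.2 Games with a large player

We first show that a small perturbation makes the dimension of each best response set at most the dimension of the parameter on which it depends. Since payoffs are only continuous, the perturbation is allowed to vary with that parameter.

**Lemma 3** *Let $Y$ be a convex polytope of dimension $d$, and let $N\subset Y\times\mathbb R^l$ be closed. Suppose that every non-empty section $N_y=\{c\mid(y,c)\in N\}$ has Hausdorff dimension less than $l-d$. Then the continuous maps $c:Y\to\mathbb R^l$ with $c(y)\notin N_y$ for all $y$ form an open dense set in the uniform norm.*

*Proof* Openness follows from the compactness of $Y$. Translating each section by the value of a given continuous map preserves the hypotheses. So it suffices to find a map avoiding $N$ with values in a given open ball $U$ centred at $0$.

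Call a finite set $S\subset\mathbb R^l$ *free at $y$* if $\operatorname{conv}S\cap N_y=\emptyset$. For fixed $S$ this is an open condition on $y$. We use the following fact.

($*$) If $|S|\le d$ and $S$ is free at $y$, then $S\cup\{w\}$ is free at $y$ for almost every $w$.

For $S=\emptyset$ this holds because $N_y$ is a null set. Otherwise every exceptional $w$ has the form $s+(c-s)/t$ with $c\in N_y$, $s\in\operatorname{conv}S$ and $0<t\le1$. These points form a locally Lipschitz image of a set of Hausdorff dimension less than $(l-d)+(d-1)+1=l$. This proves ($*$).

Write $O(y,\rho)$ for the open ball in $Y$ with centre $y$ and radius $\rho$. We construct finite sets $\emptyset=V_{-1}\subset V_0\subset\dots\subset V_d\subset U$, numbers $1=\rho_{-1}>\rho_0>\dots>\rho_d>0$, and maps $w_j:Y\to V_j$, $0\le j\le d$, with this property:

($P_j$) If $S\subset V_{j-1}$, $|S|\le j$, and $S$ is free throughout $O(y,\rho_{j-1}/2)$, then $S\cup\{w_j(y)\}$ is free throughout $O(y,\rho_j)$.

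Suppose $V_{j-1}$ and $\rho_{j-1}$ are given. For each $y_0\in Y$, consider the finitely many $S\subset V_{j-1}$ with $|S|\le j$ that are free at $y_0$. By ($*$) and openness, there are $w(y_0)\in U$ and $0<\rho(y_0)<\rho_{j-1}/2$ such that all the sets $S\cup\{w(y_0)\}$ are free throughout $O(y_0,2\rho(y_0))$.

Cover $Y$ by finitely many of the balls $O(y_0,\rho(y_0))$. Add the corresponding points $w(y_0)$ to $V_{j-1}$ to obtain $V_j$, and let $\rho_j$ be the least of the radii. For each $y$, choose a ball of the cover containing $y$ and put $w_j(y)=w(y_0)$. Then $y_0\in O(y,\rho_{j-1}/2)$ and $O(y,\rho_j)\subset O(y_0,2\rho(y_0))$, which proves ($P_j$).

Now triangulate $Y$ by simplices of diameter less than $\rho_d/2$. For each $j$-dimensional simplex $\sigma$, with barycentre $b_\sigma$, put $c(b_\sigma)=w_j(b_\sigma)$. Extend $c$ affinely over the barycentric subdivision. Then $c$ is continuous and takes values in $U$.

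Consider a chain $\sigma_0\subset\dots\subset\sigma_d$ with $\dim\sigma_j=j$, and put $S_j=\{c(b_{\sigma_0}),\dots,c(b_{\sigma_j})\}$. For $j\ge1$ we have $O(b_{\sigma_j},\rho_{j-1}/2)\subset O(b_{\sigma_{j-1}},\rho_{j-1})$. So induction with ($P_j$) shows that $S_j$ is free throughout $O(b_{\sigma_j},\rho_j)$ for $0\le j\le d$. Every $y\in Y$ lies in the simplex spanned by the barycentres of such a chain. Then $y\in O(b_{\sigma_d},\rho_d)$ and $c(y)\in\operatorname{conv}S_d$, so $c(y)\notin N_y$. $\square$

**Lemma 4** *Let $Y$ be a convex polytope of dimension $d$. Let $\psi:X_i\times Y\to\mathbb R$ be continuous, and concave in its first argument. For every $\delta>0$ there is a continuous map $c:Y\to\mathbb R^{A_i}$ with $\|c(y)\|\le\delta$ and*

$$\dim\ \operatorname*{argmax}_{x\in X_i}\big[c(y)^Tx+\psi(x,y)\big]\le d\qquad\text{for all }y\in Y.$$

*Proof* Let $l=|A_i|$. Let $N^k$ be the set of pairs $(y,c)$ for which the maximizers of $c^Tx+\psi(x,y)$ contain a $(d+1)$-dimensional simplex of volume at least $1/k$. It is closed, because limits of maximizers are maximizers.

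For fixed $y$, each maximizer is a subgradient at $c$ of the convex function $c\mapsto\max_x[c^Tx+\psi(x,y)]$. For any finite convex function on $\mathbb R^l$, the points where the subdifferential has dimension at least $j$ form a set of Hausdorff dimension at most $l-j$ [1, 2]. Hence each non-empty section of $N^k$ has Hausdorff dimension at most $l-d-1$.

By Lemma 3 and Baire's theorem, the continuous maps whose graphs avoid every $N^k$ are dense. Choose one of uniform norm at most $\delta$. The sets of maximizers are convex, so they have dimension at most $d$. $\square$

Suppose now that player 1 is large. Write $d=d_{-1}$ and $Y=X_{-1}$. For $c\in\mathbb R^{A_1}$ and $y\in Y$, put

$$K(c,y)=\operatorname*{argmax}_{x\in X_1}\big[c^Tx+\hat\varphi_1(x,y)\big].$$

Define the *critical set*

$$E=\{(x,y)\in X\mid x\in K(c,y)\text{ for some }c\text{ with }\dim K(c,y)\le d\}.$$

It does not depend on $\mu$. By Lemma 4, it contains a point $(x,y)$ for every $y\in Y$.

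**Theorem 2** *Let Assumption 1 hold, and suppose that player 1 is large. Then $\Gamma(\mu)$ has a mixed strategy Nash equilibrium for every $\mu$ if and only if $g=0$ on $E$. Whether or not this condition holds,*

$$\min_{\tau\in X}R_\mu(\tau)\le\sup_{\tau\in E}g(\tau)\qquad\text{for every }\mu. \tag{4}$$

*Proof* We first prove (4), which gives sufficiency. Fix $\mu$. By Lemma 4 with $\psi=\hat u_1$, there are continuous maps $c_k:Y\to\mathbb R^{A_1}$, tending uniformly to zero, such that the maximizers of $c_k(y)^Tx+\hat u_1(x,y)$ form a set of dimension at most $d$ for every $y$. Give this payoff to player 1, and give $\hat u_j$ to each $j\ne1$. The resulting game has continuous payoffs that are concave in the players' own strategies, so it has an equilibrium $\tau^k$.

The nominal payoff of player 1 is linear in $x$. His best response set is therefore of the form $K(c,y)$, and so $\tau^k\in E$. A limit point $\tau$ of $(\tau^k)$ is an equilibrium of $\hat\Gamma(\mu)$. Lemma 1 and the continuity of $g$ give $R_\mu(\tau)=g(\tau)\le\sup_Eg$.

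For necessity, assume that every $\Gamma(\mu)$ has an equilibrium. Let $(x^0,y^0)\in E$, and choose $c$ such that $K=K(c,y^0)$ contains $x^0$ and has dimension at most $d$. We show that $g(x^0,y^0)=0$.

*Step 1: a slice that meets $K$ only at $x^0$.* Since $d<d_1$, there is a completely mixed $\bar x\in X_1$ outside the affine hull of $K$. Choose a $d$-dimensional subspace $W\subset H_1$ that contains $K-x^0$ but not $\bar x-x^0$. Let $H_{-1}=\prod_{j\ne1}H_j$, which has dimension $d$. Choose a linear map $L:H_1\to H_{-1}$ that is bijective on $W$ and satisfies $L(\bar x-x^0)=0$. Put

$$J=\{x\in X_1\mid L(x-\bar x)=0\}.$$

Then $J\cap K=\{x^0\}$. Hence $x^0$ is the only maximizer of $c^Tx+\hat\varphi_1(x,y^0)$ over $J$.

*Step 2: forcing equilibria towards the slice.* Fix a completely mixed $\bar y\in Y$. Let $\nu$ be the game (1) with

$$\bar\tau=(\bar x,\bar y),\qquad B(z_1,z_{-1})=(L^Tz_{-1},-Lz_1).$$

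This map is hollow and skew-symmetric, so (2) gives $Bz=0$ at every equilibrium of $\nu$. As $L^T$ is injective, all these equilibria lie in $J\times\{\bar y\}$.

Define $\mu^k_1(a)=k\nu_1(a)+c(a_1)$, and $\mu^k_j=k\nu_j$ for $j\ne1$. Let $(x^k,y^k)$ be an equilibrium of $\Gamma(\mu^k)$. Its regret in $\nu$ is $O(1/k)$. Along a subsequence it therefore converges to a point $(x^*,\bar y)$ with $x^*\in J$. By Lemma 1, $g(x^k,y^k)=0$, so $g(x^*,\bar y)=0$.

*Step 3: identifying the limit.* Let $x\in J$ be completely mixed, and put

$$\tilde x^k=x+(L|_W)^{-1}L(x^k-\bar x).$$

Along the subsequence $\tilde x^k\to x$, so $\tilde x^k\in X_1$ for large $k$. Also $L(\tilde x^k-\bar x)=L(x^k-\bar x)$, so $\tilde x^k$ and $x^k$ earn the same payoff against $y^k$ in $\nu$. By Lemma 1, $x^k$ is a best response to $y^k$ in $\hat\Gamma(\mu^k)$. The terms multiplied by $k$ cancel, and we obtain

$$c^Tx^k+\hat\varphi_1(x^k,y^k)\ge c^T\tilde x^k+\hat\varphi_1(\tilde x^k,y^k).$$

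Let $k\to\infty$. Completely mixed strategies are dense in $J$, because $\bar x\in J$. Thus $x^*$ maximizes $c^Tx+\hat\varphi_1(x,\bar y)$ over $J$.

Finally, let $\bar y\to y^0$ through completely mixed profiles. The slice $J$ does not depend on $\bar y$. So every limit point of the corresponding strategies $x^*$ maximizes $c^Tx+\hat\varphi_1(x,y^0)$ over $J$, and by Step 1 it equals $x^0$. Continuity of $g$ gives $g(x^0,y^0)=0$. $\square$

By Lemma 1, $g_1(\cdot,y)$ vanishes on $K(c,y)$ exactly when the maximizers of $c^Tx+\varphi_1(x,y)$ form a convex set. This gives a form of Theorem 2 without envelopes.

**Corollary 1** *Let Assumption 1 hold. Suppose that player 1 is large and that $\varphi_j$ is concave in $\tau_j$ for all $j\ne1$. Then $\Gamma(\mu)$ has a Nash equilibrium for every $\mu$ if and only if, for all $c$ and $y$, the set of maximizers of $c^Tx+\varphi_1(x,y)$ over $X_1$ is convex whenever its dimension is at most $d_{-1}$.*

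### 3.3 Distribution with rare losses

Rare losses are the standard source of non-convexity of value-at-risk [3]. Suppose that each action of player $i$ causes a bounded loss with probability at most $\pi_i\in(0,1)$, and that nothing is known about the dependence between actions. That is, $\mathcal D_i$ consists of all distributions on $[-1,0]^A$ such that

$$P\big(\xi_i(a_i,a_{-i})<0\text{ for some }a_{-i}\big)\le\pi_i\qquad\text{for all }a_i\in A_i. \tag{5}$$

**Theorem 3** *Let the uncertainty set of every player be given by (5), and put $k_i=1+\min\{d_i,d_{-i}\}$. Then $\Gamma(\mu)$ has a mixed strategy Nash equilibrium for every $\mu$ if and only if, for each $i\in I$,*

$$\pi_i>1-\alpha_i\qquad\text{or}\qquad k_i\pi_i\le1-\alpha_i.$$

*Proof* The supports are bounded, so Assumption 1 holds, and $-1\le\varphi_i\le0$. If $\pi_i>\epsilon_i$, consider the distribution under which all coordinates equal $-1$ with probability $\pi_i$ and all equal $0$ otherwise. It gives $\varphi_i\equiv-1$, so $g_i\equiv0$.

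Let $\pi_i\le\epsilon_i$, and let $s$ be the size of the support of $\tau_i$. If $s\pi_i\le\epsilon_i$, the union bound gives $\varphi_i(\tau)=0$.

If $s\pi_i>\epsilon_i$, assign disjoint events of probability $\min\{\pi_i,1/s\}$ to the actions in the support. On the event assigned to $a_i$, set $\xi_i(a_i,\cdot)=-1$, and let $\xi_i$ be zero in all other cases. With probability $\min\{s\pi_i,1\}>\epsilon_i$, the value $\xi_i^T\eta^\tau$ is at most minus the least positive coordinate of $\tau_i$. Hence $\varphi_i(\tau)<0$.

Thus $\varphi_i$ vanishes when $\tau_i$ is pure, so $\hat\varphi_i\equiv0$. It follows that $g_i(\tau)=0$ if and only if $s\pi_i\le\epsilon_i$.

If no player is large, then $k_i=|A_i|$ for all $i$, and Theorem 1 gives the result. Suppose player 1 is large. Then $k_j=|A_j|$ for $j\ne1$. Since $\hat\varphi_1$ is constant, the sets $K(c,y)$ are the faces of $X_1$. So $E$ consists of the profiles in which $\tau_1$ uses at most $d_{-1}+1=k_1$ actions, and Theorem 2 gives the result. $\square$

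Suppose that $k_1\pi_1\le\epsilon_1<|A_1|\pi_1$. Then $\varphi_1$ is zero at pure strategies and negative at completely mixed ones, so it is not quasi-concave. For $\mu_1=0$, the best response set of player 1 is a proper skeleton of $X_1$, which is not contractible. Theorem 2 nevertheless gives an equilibrium for every $\mu$, provided the other players have continuous payoffs that are concave in their own strategies.

For example, let $n=2$, $\alpha_1=0.95$, $\pi_1=0.02$ and $|A_1|\ge3$, and give player 2 any of the uncertainty sets of [21]. If player 2 has two actions, an equilibrium exists for every $\mu$, however many actions player 1 has. If player 2 has three actions, there is a non-empty open set of $\mu$ with no equilibrium.

### 3.4 Distribution with moment and shape information

Let $\mathcal U_i$ be a non-empty bounded set of pairs $(m,\Sigma)$ with $m\in\mathbb R^A$ and $\Sigma\succeq0$. Let $\mathcal S_i$ be the class of all distributions, of log-concave distributions, or of normal distributions, with degenerate ones allowed. Put $\alpha_i^*=0$, $1/e$ or $1/2$, respectively. Let $\mathcal D_i$ consist of the members of $\mathcal S_i$ whose mean and covariance matrix form a pair in $\mathcal U_i$.

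The three sets of [21] arise when $\mathcal S_i$ is unrestricted and $\mathcal U_i$ is a point, a product of polytopes, or $\{m\}\times\{\Sigma'\mid0\preceq\Sigma'\preceq\Sigma\}$.

**Theorem 4** *Let the uncertainty set of every player be of this form.*

1. *If $\alpha_i\ge\alpha_i^*$ for all $i$, then $\Gamma(\mu)$ has a mixed strategy Nash equilibrium for every $\mu$.*
2. *Suppose that, for some $i$, $\alpha_i<\alpha_i^*$ and $\mathcal U_i$ is a single pair with $\Sigma\succ0$. Then $\Gamma(\mu)$ has no Nash equilibrium for a non-empty open set of $\mu$.*

*Proof* We use the projection argument of [16, 18]. Let $\mathcal Z_i$ be the one-dimensional members of $\mathcal S_i$ with mean $0$ and variance $1$. Suppose $\xi$ has a distribution in $\mathcal S_i$ with moments $(m,\Sigma)$, and let $\sigma=\|\Sigma^{1/2}\eta\|>0$. Then $(\xi-m)^T\eta/\sigma$ has a distribution in $\mathcal Z_i$.

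Conversely, every $Z$ with distribution in $\mathcal Z_i$ arises in this way. Take $\xi=m+\Sigma^{1/2}(Zh+G)$, where $h=\Sigma^{1/2}\eta/\sigma$ and $G$ is an independent standard normal vector in $h^\perp$. When $\sigma=0$, $\xi^T\eta$ equals $m^T\eta$ almost surely. Therefore

$$\varphi_i(\tau)=\inf_{(m,\Sigma)\in\mathcal U_i}\big[m^T\eta^\tau+\kappa_i\|\Sigma^{1/2}\eta^\tau\|\big],\qquad\kappa_i=\inf_{\mathcal Z_i}\max\{v\mid P(Z\ge v)\ge\alpha_i\}.$$

Chebyshev's inequality shows that $\kappa_i$ is finite. Since $\mathcal U_i$ is bounded, $\varphi_i$ is Lipschitz, and Assumption 1 holds.

We claim that $\kappa_i\le0$ if and only if $\alpha_i\ge\alpha_i^*$. For the unrestricted class, $\kappa_i=-\sqrt{\alpha_i/(1-\alpha_i)}$ by [8]. For the normal class the claim is immediate. For the log-concave class, a centred standard exponential variable gives $\kappa_i\le\ln(1/\alpha_i)-1$, which is non-positive for $\alpha_i\ge1/e$. On the other hand, a log-concave variable with mean $0$ and variance $1$ satisfies $P(Z\ge0)\ge1/e$ and has density at most $1$ [12, Lemmas 5.4 and 5.5]. So $\kappa_i\ge1/e-\alpha_i>0$ for $\alpha_i<1/e$.

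In part 1, each $\varphi_i$ is an infimum of functions concave in $\tau_i$. Hence $g\equiv0$, and Theorem 1 or 2 applies.

In part 2, $\varphi_i$ is strictly convex in $\tau_i$, because $\kappa_i>0$, $\Sigma\succ0$, and distinct probability vectors are not proportional. So $\hat\varphi_i$ is affine in $\tau_i$, and $g_i>0$ whenever $\tau_i$ is not pure. If no player is large, Theorem 1 applies. If player $i$ is large, $E$ contains the profiles with $\tau_i$ on an edge of $X_i$. If another player is large, every $\tau_i$ occurs in some profile of $E$. In both cases $g$ does not vanish on $E$, and Theorem 2 applies. $\square$

## 4 Conclusions

For uncertainty sets with finite and continuous payoffs, we have found the weakest hypothesis under which the existence theorem of [21] holds for all nominal payoff vectors. Without a large player this hypothesis is concavity, and (3) gives the exact worst regret when it fails. With a large player, the payoffs have to agree with their concave envelopes only on the critical set, and this admits payoffs that are not quasi-concave. The characterization concerns all nominal vectors at once, so a particular game may have an equilibrium even when the condition fails. We do not treat discontinuous payoffs, and we do not determine the exact worst regret when there is a large player.
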